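# THE EXACT LEADING CONSTANT OF AVERAGE-REWARD REINFORCEMENT LEARNING, ATTAINED WITHOUT A MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the leading constant in the sample complexity of weakly communicating average-reward Markov decision processes with a generative model. Let $S$ and $A$ be the numbers of states and actions, and let $H\ge2$ bound the span of an optimal bias. For even $S$, the minimax expected number of samples needed to find an $\epsilon$-optimal deterministic policy with probability $1-\delta$ is

$$(1+o(1))\,\frac{(2H+1)\,SA}{4\epsilon^2}\,\log\frac1\delta$$

as $\delta\to0$ and $A\to\infty$, provided $A\ge\log^2S$ and $\epsilon$ is below an inverse polylogarithm of $SAH/\delta$. The lower bound allows adaptive sampling, unlimited memory and knowledge of $H$. The matching algorithm uses $\widetilde O(SA)$ space and is not given $H$. For all parameter values, it needs at most $O(SAH\epsilon^{-2}\log(S/\delta))+\widetilde O(SAH)$ samples.

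The proof rests on (i) a sharp inequality for transition variances weighted by squared stationary probabilities, and (ii) a value iteration that tolerates overestimated actions without a union bound over all pairs.

## 1 INTRODUCTION

A learner with a simulator for a Markov decision process (MDP) can tabulate the transition kernel, which takes $S^2A$ numbers. A model-free learner keeps only about $SA$ numbers. How many additional samples this restriction costs is a basic question in reinforcement learning.

We consider long-run average reward in weakly communicating MDPs, where difficulty is governed by the span $H$ of an optimal bias. Every learner needs $\Omega(SAH\epsilon^{-2}\log(1/\delta))$ samples (Wang et al., 2022). Anonymous (2026) gave a model-free algorithm that does not know $H$ and matches this rate up to logarithms and an additive term $S^{14/3}(AH/\epsilon)^{4/3}$. Chen et al. (2026) obtain the rate without that term. Zurek & Chen (2026a;b) obtain a leading term with the single logarithm $\log(SA/\delta)$.

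These bounds leave open both the price of small memory and the price of not knowing $H$. We therefore ask: *what is the exact leading term of the sample complexity, and can a model-free learner reach it without prior knowledge?*

Table 1: Guarantees for weakly communicating MDPs. The condition number $\kappa_{\rm sh}$ is not bounded in terms of $H$. The last two rows hold in expectation, in the regime of Corollary 5.2.

| Method | Samples | Needs $H$ | Memory |
|---|---|---|---|
| Anonymous (2026) | $\widetilde O(SAH/\epsilon^2+S^{14/3}(AH/\epsilon)^{4/3})$ | No | $\widetilde O(SA)$ |
| Chen et al. (2026) | $\widetilde O(SAH/\epsilon^2)$ | No | $\widetilde O(SA)$ |
| Zurek & Chen (2026a) | $O(SAH\epsilon^{-2}\log\frac{SA}\delta)$ | Yes | $O(S^2A)$ |
| Zurek & Chen (2026b) | $O(SAH\epsilon^{-2}\log\frac{SA}\delta)+\widetilde O(SA\kappa_{\rm sh}^2/\epsilon)$ | No | $O(SA)$ |
| **This work** | $(1+o(1))\frac{2H+1}4SA\epsilon^{-2}\log\frac1\delta$ | No | $\widetilde O(SA)$ |
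| **Lower bound (this work)** | $(1-o(1))\frac{2H+1}4SA\epsilon^{-2}\log\frac1\delta$ | – | any |

**Our contribution.** We show that the constant is $(2H+1)/4$ for every $H\ge2$ (Theorems 4.1 and 5.1). Thus neither restriction costs anything to first order. The upper bound is nonasymptotic, and its burn-in term is $\widetilde O(SAH)$. Two new ingredients are needed.

**A sharp variance inequality.** Suppose each state is sampled $n$ times. The linearized error in a policy's gain has variance $n^{-1}\sum_s\mu(s)^2\sigma(s)^2$, where $\mu$ is stationary and $\sigma^2$ is the one-step variance of reward plus bias. We prove that the sum is at most $(2H+1)/8$. A symmetric two-state chain attains this value.

**Planning with a budget for overestimates.** Without a $\log(SA)$ factor in the batch size, some actions will be overestimated. We control only the total overestimate at each state, and replace the Bellman maximum by a water level that absorbs this total. An action is resampled only after it has spent long enough above the water level. Few actions do so.

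### 1.1 Related work

**Span-based guarantees.** Zurek & Chen (2024; 2025) obtained the rate $\widetilde O(SAH/\epsilon^2)$ with a stored model, first with and then without knowledge of $H$. Zurek & Chen (2026a) show that $\log(SA/\delta)$ is necessary under nonadaptive sampling, so our use of adaptivity is essential. Reward shaping by a coarse reference is taken from Anonymous (2026) and Zurek & Chen (2026b).

**Low-memory planning.** Our inner planner adapts that of Chen et al. (2026). It uses their dyadic differences and running-maximum policy certificate, together with the truncated updates of Jin et al. (2024). We prove the version we need, because our backups are not Bellman maxima.

**Sharp constants in bandits.** Median elimination removes the $\log A$ factor from PAC arm selection (Even-Dar et al., 2006). Hassidim et al. (2020) obtain the leading term $\frac{A}{2\epsilon^2}\log\frac1\delta$. Our precision tiers are inspired by these methods. Finding an answer at low confidence and then verifying it follows Karnin (2016). The lower bound uses two-state gadgets, as in Jaksch et al. (2010).

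## 2 PRELIMINARIES

**Model.** The MDP has state set $\mathcal S$, kernel $P$ and mean rewards $r$. A simulator call at $(s,a)$ returns a fresh pair $(R,s')$ with $R\in[0,1]$, $\mathbb ER=r(s,a)$ and $s'\sim P_{s,a}$. The two coordinates may be dependent. Write $\rho^\pi(s)$ for the long-run average reward of $\pi$ from $s$, and $(\Gamma h)(s)=\max_a\{r(s,a)+P_{s,a}h\}$.

**Weak communication.** We use this assumption only through a standard consequence (Puterman, 1994): the optimal gain $\rho^\star$ is constant, and $\Gamma h^\star=h^\star+\rho^\star$ has a solution $h^\star$, called an optimal bias. Fix one and put
$$H=\max\{2,\operatorname{sp}(h^\star)\},\qquad \operatorname{sp}(h)=\max h-\min h.$$
Let $\pi^\star$ be greedy for $h^\star$. A subscript $\star$ denotes evaluation at $(s,\pi^\star(s))$. Fix a stationary distribution $\mu$ of $P_\star$.

**Objective.** A learner is *$(\epsilon,\delta)$-PAC* if it stops almost surely and, with probability at least $1-\delta$, returns a stationary deterministic $\pi$ with $\rho^\pi\ge\rho^\star-\epsilon$ at all states. We write $N$ for its number of simulator calls. Space is the number of stored scalars.

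**Notation.** Let $x_\pm=\max\{\pm x,0\}$. Constants $C$ are universal, and $C_\eta$ depends only on a slack parameter $\eta\in(0,1/100]$. The symbol $\widetilde O$ hides $C_\eta$ and powers of logarithms.

We use two elementary tools. The second is in the spirit of Catoni (2012).

**Lemma 2.1 (Maximum principle).** *Let $W\ge0$ and $w$ be vectors. Suppose each state with $W(s)>0$ has an action with $(W-w)(s)<P_{s,a}(W-w)$. Then $W\le\operatorname{sp}(w)$.*

*Proof.* A maximizer $s$ of $W-w$ must have $W(s)=0$. Hence $W\le w-w(s)$. □

**Lemma 2.2 (Tilted means).** *Let $\theta>0$ and $|\theta Z|\le1/100$. Put $Y^{(i)}=Z-i\theta Z^2$ and $c^{(i)}=\mathbb EY^{(i)}$. Let $\bar Y^{(i)}$ be the mean of $n$ independent copies. For $|i|\le3$ and $x\ge0$, each of the events*
$$\bar Y^{(i)}>c^{(i-1)}+x,\qquad \bar Y^{(i)}<c^{(i+1)}-x$$
*has probability at most $e^{-n\theta x}$.*

*Proof.* We have $|Y^{(i)}|\le1.03|Z|$, and $e^y\le1+y+0.6y^2$ for $|y|\le0.1$. Hence $\mathbb Ee^{\pm\theta Y^{(i)}}\le\exp(\pm\theta c^{(i)}+\theta^2\mathbb EZ^2)$. Apply Markov's inequality to the product of $n$ copies. □

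## 3 THE ALGORITHM

Call $(h,\Lambda)$ a *$\tau$-reference* if
$$\Gamma h\le h+\Lambda,\qquad \Lambda\le\min\{1,\rho^\star+\tau\},\qquad \operatorname{sp}(h)\le H.$$
The first condition implies $\Lambda\ge\rho^\star$. The pair $(0,1)$ is always a $1$-reference.

The routine SOLVE (Section 3.3) turns a reference into a policy and a gain estimate. Algorithm 1 first runs it at coarse accuracy, then builds a better reference with the planner PLAN (Section 3.1), and then runs it again. The parameter $\delta$ bounds the probability of a wrong answer. A second parameter $\delta_0\ge\delta$ bounds the probability of exceeding the sample budget.

**Algorithm 1.** Input: $\epsilon,\delta,\delta_0,\eta$. Replace $\epsilon$ by $\min\{\epsilon,\eta/10\}$. Set $\epsilon_c=\eta\epsilon^{3/5}/100$ and $\delta_c=\delta\epsilon^3$.

1. Let $\lambda$ be the gain estimate from $\mathrm{SOLVE}(0,1,1,\epsilon_c,\delta_c,\delta_c)$.
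2. At each pair, let $\hat r$ be $\epsilon_c/2$ plus the mean of $\lceil2\epsilon_c^{-2}\log(2SA/\delta_c)\rceil$ rewards. For $G=1,2,4,\dots$, run $\mathrm{PLAN}(\mathcal S,\hat r-\lambda-4\epsilon_c,1,\epsilon_c,G,\delta_c/(2G))$ with greedy scores, until $\max\bar V\le G$. Set $(h,\Lambda)=(\bar V,\lambda+6\epsilon_c)$. If $\Lambda\notin[0,1]$, use $(0,1)$ instead.
3. Return the policy from $\mathrm{SOLVE}(h,\Lambda,6\epsilon_c,\epsilon,\delta/4,\delta_0/4)$.

*Fallback.* An independent run of $\mathrm{SOLVE}(0,1,1,\epsilon,\delta/4,\delta/4)$ receives one call after every $\lceil1/\eta\rceil$ calls of Steps 1–3. If it finishes first, return its policy.

### 3.1 Monotone planning

$\mathrm{PLAN}(U,q,v,\beta,G,\zeta)$ takes a set $U$ of active states, a reward table $q$, a speed $v$, a tolerance $\beta$, a scale $G$ and a failure probability $\zeta$. Set
$$\alpha=\frac\beta G,\quad \gamma=\frac1{1+\alpha/2},\quad \omega_t=(1-\gamma)\gamma^t,\quad T=\Big\lceil\frac3\alpha\log\frac{2v}\beta\Big\rceil,\quad J=\lceil\log_2T\rceil,$$
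$$\kappa=\frac{\beta}{192v(J+1)},\quad \theta_j=\frac\kappa{2^jv},\quad \beta'=\frac\beta{8J},\quad n_0=\Big\lceil\frac v{\kappa\beta'}\log\frac{2SAT}\zeta\Big\rceil.$$
Start from $V_0=0$ and $g_0=0$. For $t=0,\dots,T-1$, perform three steps.

- **Estimate $PV_t$.** If $t\ge1$, let $2^j$ be the largest power of two dividing $t$, and put $D=V_t-V_{t-2^j}$. At each active pair, form $\bar Y^{(-1)}$ from $2^jn_0$ fresh copies of $D(s')-D(s)$, with tilt $\theta_j$. Set
$$g_t(s,a)=g_{t-2^j}(s,a)+D(s)+\bar Y^{(-1)}+\beta'.$$
- **Score.** For $s\in U$, the caller supplies a number
$$x_t(s)\ge\max_a\{q(s,a)+g_t(s,a)\}-v. \tag{1}$$
The *greedy* score is the maximum itself.
- **Update.** For $s\in U$, put $V_{t+1}(s)=V_t(s)+\min\{v,(x_t(s)-V_t(s))_+\}$. For $s\notin U$, put $V_{t+1}(s)=\min\{v(t+1),80G\}$.

Let $t_j=2^j\lfloor t/2^j\rfloor$ and $E_{t,j}=V_{t+1}-V_{t_j}$. Define, coordinatewise,
$$\bar V=\sum_{t<T}\omega_tV_t+\gamma^TV_T,\qquad \Psi_t=V_{t+1}+24\sum_{j=0}^J\theta_jE_{t,j}^2,\qquad W=\max_{t<T}\Psi_t.$$
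Let $t(s)$ be the first maximizer of $\Psi_t(s)$. The routine returns $\bar V$, $W$ and the *prices* $p(s,a)=x_{t(s)}(s)-g_{t(s)}(s,a)$. A price is the reward that action $a$ would need in order to justify the score.

**Lemma 3.1.** *Let $\beta\le1/100$, $v\ge80\beta$ and $G\ge1$. PLAN uses $\widetilde O(SAGv^2/\beta^3)$ samples. Always $0\le\bar V\le W$, and outside $U$ we have $\bar V\ge40G$ and $W\le160G$. If $q\le2v$, then with probability at least $1-\zeta$, every active pair satisfies:*

*(i) If $W(s)>0$ and $p(s,a)\le q(s,a)$, then $W(s)\le p(s,a)+\beta+P_{s,a}W$.*

*(ii) For every real $\check q\le q(s,a)$,*
$$\check q+P_{s,a}\bar V-\bar V(s)\le\alpha\bar V(s)+\beta+\sum_{t<T}\omega_t\big(\check q+g_t(s,a)-x_t(s)\big)_+.$$

The proof is in Appendix A.

### 3.2 Reward shaping and water-level scores

Fix a $\tau$-reference with $\tau\le1$. For a sample at $(s,a)$, define
$$Z=R-\Lambda+h(s')-h(s),\qquad c(s,a)=\mathbb EZ\le0,\qquad m(s,a)=\mathbb EZ^2.$$
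Put $b=1+\max\{2,\operatorname{sp}(h)\}$, so that $|Z|\le b\le H+1$. Let $u^\star=\Lambda-\rho^\star\in[0,\tau]$. Let $w$ be $h^\star-h$, shifted so that $\max w=0$. The Bellman equation gives
$$c(s,a)+P_{s,a}w-w(s)\le-u^\star,\quad\text{with equality at }a=\pi^\star(s). \tag{2}$$
Thus the rewards $u+c$ have optimal gain $u-u^\star$. The routine $\mathrm{PROBE}(U,u,\beta,G,k,\zeta)$ tests the sign of this gain at precision $k\ge1$. Set
$$n_\beta=b/\beta^2,\quad L=\log(SA/\zeta),\quad v=|u|+80\beta L,\quad \ell=k+\log(SA),\quad K=\lceil\log_2A\rceil,$$
$$k_j=2^j(k+\ell/A),\qquad B_j=2\beta(Ae^{-2^j}+\ell)/k_j\qquad(0\le j\le K).$$

**Tiers.** Every active pair starts in tier $0$. On entering tier $j$, it draws $\lceil k_jn_\beta\rceil$ fresh samples and computes $q_j=u+\bar Y^{(3)}$, with tilt $\theta=\beta/b$. Let $\hat q(s,a)$ be the least of its estimates so far.

**Scores.** Run $\mathrm{PLAN}(U,q_0,v,\beta,G,\zeta)$. At state $s$ and time $t$, each nonempty tier $j$ has a *water level* $x^j$, the unique solution of
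$$\sum_{a\text{ in tier }j}\big(\hat q(s,a)+g_t(s,a)-x^j\big)_+=2B_j. \tag{3}$$
The score $x_t(s)$ is the largest of these levels and the right side of (1).

**Promotion.** After scoring, charge each action $\omega_t(\hat q+g_t-x_t)_+$. An action moves from tier $j<K$ to tier $j+1$ once its charges in tier $j$ exceed $\beta/(j+1)^2$.

**Output.** Besides $\bar V$, $W$ and $p$, return a distribution $\phi_s$ on actions, recorded at time $t(s)$. If the score was a water level, $\phi_s$ is proportional to the summands in (3). Otherwise it is a point mass at a maximizer in (1). The probe is *low* if $\max\bar V\le G$, and *high* otherwise.

### 3.3 Search, construction and certification

$\mathrm{SOLVE}(h,\Lambda,\tau,\epsilon,\delta,\delta_0)$ runs trials $i=1,2,\dots$ with fresh samples until one returns. Put
$$\beta=\eta\epsilon/1000,\quad \beta_j=(8/5)^j\beta,\quad j_0=\min\{j\ge0:160\beta_j\ge\tau\},\quad I=\lceil\log_2(2+\log S)\rceil.$$
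Trial $i$ uses
$$\delta_i=2^{-i}\delta,\quad k_*=\log\frac{2^{i+3}}{\delta_0},\quad \zeta=\frac{\delta_i}{16(j_0+I+1)},\quad G=2\cdot4^ib\log^2\frac{SA}\zeta.$$
All its probes use this $\zeta$, which we omit from the calls.

1. **Search.** Set $u=0$. For $j=j_0,\dots,1$, run $\mathrm{PROBE}(\mathcal S,u,\beta_j,G,k_*+j)$. Add $60\beta_j$ to $u$ if the probe is low, and subtract $60\beta_j$ otherwise.
2. **Cover the states.** Put $u_+=u+208\beta$, $U_0=\mathcal S$ and $G_j=160^{I-j}G$. For $j=0,\dots,I-1$, run $\mathrm{PROBE}(U_j,u_+,\beta,G_j,k_*+2^{j+2})$, with outputs $\bar V_j,W_j$. Set $U_{j+1}=\{s\in U_j:\bar V_j(s)\le G_j\}$. Abandon the trial if $|U_{j+1}|>Se^{1-2^{j+1}}$.
3. **Select actions.** For each $s$, take $p(s,\cdot)$ and $\phi_s$ from a round maximizing $W_j(s)$. Draw $d=\lceil\log_2(Se^{k_*})\rceil$ actions from $\phi_s$. Test each distinct one with $\lceil n_\beta\log(16Sd/\delta_i)\rceil$ fresh samples and tilt $\beta/b$. It passes if $u_++\bar Y^{(1)}\ge p(s,a)-2\beta$. Let $\pi(s)$ be a passing action, and abandon the trial if there is none.
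4. **Certify.** Put
$$\sigma^2=(1+10\tau)^2\frac{2b-1}8,\quad \xi=\log\frac8{\delta_i},\quad \epsilon_1=(1-\eta)\epsilon,\quad k=k_*+\frac{2\sigma^2\xi}{n_\beta\epsilon_1^2}.$$
If $\mathrm{PROBE}(\mathcal S,u-163\beta,\beta,G,k)$ is low, return $\pi$ and $\lambda=\Lambda-u-212\beta$.

Step 3 is well defined. If Step 2 completes, then $U_I=\emptyset$, so each state leaves the active set in some round $j$ with $W_j(s)>G_j$. In each later round $j'$, Lemma 3.1 gives $W_{j'}(s)\le160G_{j'}\le G_j$. Therefore
$$\max_jW_j(s)\text{ is positive and is attained only in rounds where }s\text{ is active.} \tag{4}$$

## 4 SAMPLE COMPLEXITY ANALYSIS

**Theorem 4.1 (Sharp model-free upper bound).** *Let $0<\delta\le\delta_0\le\eta\le1/100$ and $\epsilon\in(0,1)$. Define*
$$\mathcal R=A\log\frac1{\delta_0}+\min\Big\{A,\log\frac S{\delta_0}\Big\}\log\frac S\delta,$$
$$\bar N=(1+C\eta)\frac{(2H+1)SA}{4\epsilon^2}\log\frac1\delta+C_\eta\frac{SH\mathcal R}{\epsilon^2}+C_\eta SAH\log^C\frac{SAH}\delta.$$
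*On every weakly communicating MDP, Algorithm 1 is $(\epsilon,\delta)$-PAC and satisfies $\mathbb EN\le\bar N$ and $\mathbb P(N>\bar N)\le\delta_0$. It stores $O(SA\log N)$ scalars.*

Taking $\delta_0=\delta$ and $\eta=1/100$ gives a bound in the usual high-probability form:
$$N=O\Big(\frac{SH}{\epsilon^2}\Big[A\log\frac1\delta+\min\{A,\log S\}\log S\Big]\Big)+\widetilde O(SAH).$$
Taking $\delta_0=\eta$ gives the sharp constant.

Until Section 4.4, we analyze SOLVE on a fixed $\tau$-reference, with $\epsilon\le\eta/10$. For a state $s$, let $\nu_s$ be row $s$ of the stochastic matrix $\alpha((1+\alpha)\mathrm{Id}-P_\star)^{-1}$. The next two lemmas are proved in Appendices B and C.

**Lemma 4.2 (Variance).** *If $\alpha b\le1$, then $\nu m_\star\le6b$ for $\nu=\mu$ and for every $\nu=\nu_s$. Moreover,*
$$\sum_s\mu(s)^2m_\star(s)\le(1+10\tau)^2\,\frac{2b-1}8. \tag{5}$$

Call an action *good* in a probe if $p(s,a)\le u+c^{(2)}(s,a)+\beta$.

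**Lemma 4.3 (One probe).** *Let $|u|\le2$, $\beta\le1/100$, $k\ge1$, $L\ge2$ and $G\ge2bL^2$. There are events $\mathcal E,\mathcal F$ with $\mathbb P(\mathcal E^c)\le2\zeta$ and $\mathbb P(\mathcal F^c)\le e^{-k}$, and a random vector $\mathsf e\ge0$, with the following properties.*

*(a) Let $s\in U$ have $W(s)>0$. On $\mathcal E$, every $a$ in the support of $\phi_s$ satisfies $W(s)\le p(s,a)+\beta+P_{s,a}W$. On $\mathcal E\cap\mathcal F$, good actions have $\phi_s$-mass at least $1/2$.*

*(b) On $\mathcal E$, we have $u+c_\star-\mathsf e+P_\star\bar V-\bar V\le\alpha\bar V+8\beta$ on $U$.*

*(c) Fix $\xi>0$ and a distribution $\nu$ with $\nu m_\star\le6b$. With probability at least $1-2e^{-\xi}$,*
$$\nu\mathsf e\le26\beta+(1+3\beta)\sqrt{\frac{2\xi\sum_s\nu(s)^2m_\star(s)}{kn_\beta}}+\frac{2b\xi}{kn_\beta}.$$
*In particular, $\mathbb P(\nu\mathsf e>31\beta)\le2e^{-k}$.*

*(d) The tiers always use at most $|U|n_\beta[Ak+CA+C(k+\log S)\log^3(2A)]$ samples.*

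Every probe in SOLVE meets these hypotheses. Indeed, $\beta_j\le\tau/100$ for $1\le j\le j_0$, so the search keeps $|u|\le1.6\tau$. We apply the lemma conditionally on the history before each probe.

Two consequences hold when $U=\mathcal S$. Averaging (b) under $\mu$ and using $\mu c_\star=-u^\star$ gives
$$\text{on }\mathcal E:\qquad\text{low}\ \Longrightarrow\ u-u^\star\le9\beta+\mu\mathsf e. \tag{6}$$
Next, on $\mathcal E\cap\mathcal F$, each state with $W(s)>0$ has an action with $W(s)\le u+c(s,a)+2\beta+P_{s,a}W$. By (2) and Lemma 2.1,
$$\text{on }\mathcal E\cap\mathcal F:\qquad u<u^\star-2\beta\ \text{ and }\ G\ge\operatorname{sp}(w)\ \Longrightarrow\ \text{low}. \tag{7}$$

### 4.1 Large trials succeed

Suppose $4^ib\ge H$, so that $G\ge2H\ge\operatorname{sp}(w)$. We show that trial $i$ returns with probability at least $1-2^{-i}\delta_0$.

The events $\mathcal E$ of all its probes hold except with probability $\delta_i/8$. By Lemma 2.2, except with probability $\delta_i/8$, every test in Step 3 satisfies
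$$c^{(2)}-\beta\le\bar Y^{(1)}\le c+\beta. \tag{8}$$
We add the remaining failure probabilities step by step.

**Search.** We claim that $|u-u^\star|\le160\beta_j$ before step $j$. This holds for $j=j_0$. Except with probability $3e^{-k_*-j}$, a low probe implies $u^\star\ge u-40\beta_j$ by (6), and a high probe implies $u^\star\le u+2\beta_j$ by (7). In both cases, the updated $u$ is within $100\beta_j=160\beta_{j-1}$ of $u^\star$. So, except with probability $2e^{-k_*}$, the search ends with $|u-u^\star|\le160\beta$.

**Cover.** Now $u_+\ge u^\star+48\beta$. In round $j$, put $\alpha=\beta/G_j$ and $y=\bar V_j-w\ge\bar V_j$. By (2), Lemma 4.3(b) and Lemma 3.1,
$$(1+\alpha)y-P_\star y\ge40\beta-\mathsf e\ \text{ on }U_j,\qquad y\ge40G_j\ \text{ outside }U_j.$$
The vector $y'(s)=40G_j-\nu_s\mathsf e/\alpha$ satisfies the first relation with equality, and $y'\le40G_j$. A negative minimum of $y-y'$ is therefore impossible, so $y\ge y'$.

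If $\nu_s\mathsf e\le31\beta$, it follows that $\bar V_j(s)\ge9G_j-\operatorname{sp}(w)>G_j$. The expected number of states with $\nu_s\mathsf e>31\beta$ is at most $2Se^{-k_*-2^{j+2}}$. By Markov's inequality, round $j$ adds at most $2e^{-k_*-2^{j+1}-1}$ to the probability of abandonment. These probabilities, together with those of $\mathcal F^c$ in all rounds, sum to less than $e^{-k_*}$.

**Selection.** By (4) and Lemma 4.3(a), every state draws a good action except with probability $S2^{-d}\le e^{-k_*}$. By (8), good actions pass.

**Certification.** Since $u-163\beta<u^\star-2\beta$, (7) shows that the last probe is low on its event $\mathcal F$. This event fails with probability at most $e^{-k_*}$.

The total failure probability is at most $\delta_i/4+5e^{-k_*}\le2^{-i}\delta_0$.

### 4.2 A return is valid at every scale

Now let $i$ be arbitrary. Assume (8) and the events $\mathcal E$. Assume also the bound of Lemma 4.3(c) for the last probe, with $\nu=\mu$ and $\xi=\log(8/\delta_i)$. These fail with total probability at most $\delta_i/2$. Suppose the trial returns.

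By (8), a passing action has $p(s,a)\le u_++c(s,a)+3\beta$. Put $W=\max_jW_j$. Then (4) and Lemma 4.3(a) give, at all states,
$$W(s)\le u_++4\beta+c(s,\pi(s))+P_{s,\pi(s)}W.$$
Summing this along trajectories of $\pi$ gives $\rho^\pi\ge\Lambda-u_+-4\beta=\lambda$.

For the last probe, $kn_\beta\ge2\sigma^2\xi/\epsilon_1^2$, and $\sigma^2\ge b/5$ because $b\ge3$. Hence (5) gives $\mu\mathsf e\le29\beta+\epsilon_1+5\epsilon^2$. The probe was low, so (6) yields
$$\rho^\star=\Lambda-u^\star\le\Lambda-u+172\beta+\mu\mathsf e\le\lambda+413\beta+\epsilon_1+5\epsilon^2\le\lambda+\epsilon.$$
Summing over trials, the output of SOLVE satisfies
$$\lambda\le\rho^\pi\le\rho^\star\le\lambda+\epsilon \tag{9}$$
except with probability $\delta$.

### 4.3 Counting the samples

We have $C\log^3(2A)\le\eta A+C_\eta$ and $\log S\log^3(2A)\le C(A+\min\{A,\log S\}\log S)$. So Lemma 4.3(d) bounds the tier cost of a probe by
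$$|U|n_\beta\big[(1+\eta)Ak+C_\eta k+C\mathcal R\big].$$
In Step 1, $n_{\beta_j}$ decreases geometrically in $j$. In Step 2, $|U_j|\le Se^{1-2^j}$. These tier costs and the tests of Step 3 therefore total at most $C_\eta i^2Sb\mathcal R/\epsilon^2$. The tiers of Step 4 cost at most the same amount plus
$$\frac{(1+\eta)(1+10\tau)^2}{(1-\eta)^2}\cdot\frac{(2b-1)SA}{4\epsilon^2}\log\frac1\delta.$$
All speeds are $\widetilde O(\tau+\epsilon)$, and $160^I=O(\log^8(2S))$. Thus the calls to PLAN use $\widetilde O(SA\,4^ib(\tau+\epsilon)^2/\epsilon^3)$ samples. All these bounds are deterministic.

Let $i^*\ge1$ be the first index with $4^{i^*}b\ge H$. Either $i^*=1$ or $4^{i^*-1}b<H$. In both cases,
$$i^*(2b-1)\le2H+1,\qquad (i^*)^3b\le CH,\qquad 4^{i^*}b\le6H.$$
So the first $i^*$ trials use at most
$$M=(1+C\eta)(1+10\tau)^2\frac{(2H+1)SA}{4\epsilon^2}\log\frac1\delta+C_\eta\frac{SH\mathcal R}{\epsilon^2}+\widetilde O\Big(\frac{SAH(\tau+\epsilon)^2}{\epsilon^3}\Big) \tag{10}$$
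samples. By Section 4.1, trial $i^*+j$ is reached with probability at most $\delta_0^j$. It costs at most $4^j(1+j)^CM\le C8^jM$. Hence SOLVE uses at most $M$ samples with probability $1-\delta_0$, and at most $(1+C\eta)M$ in expectation.

### 4.4 Proof of Theorem 4.1

We may assume $\epsilon\le\eta/10$, since the bound at $\epsilon=\eta/10$ is absorbed by the last term of $\bar N$.

**The reference.** With probability at least $1-4\delta_c$, the following hold: Step 1 satisfies (9) and (10), we have $r\le\hat r\le r+\epsilon_c$, and all calls to PLAN in Step 2 satisfy Lemma 3.1. Call this event $\mathcal G$ and work on it.

With greedy scores, the greedy action has price equal to its entry of $q=\hat r-\lambda-4\epsilon_c$. Also $q\le r-\rho^\star-2\epsilon_c$. So each state with $W(s)>0$ has an action with
$$W(s)\le r(s,a)-\rho^\star-\epsilon_c+P_{s,a}W.$$
Lemma 2.1 with $w=h^\star$ gives $0\le\bar V\le W\le H$. The loop therefore stops at some $G<2H$.

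At that point, Lemma 3.1(ii) with $\check q=q(s,a)$ gives $\Gamma\bar V\le\bar V+\lambda+6\epsilon_c$. Thus $(h,\Lambda)$ is a $6\epsilon_c$-reference. This remains true after replacement by $(0,1)$, since then $1<\rho^\star+6\epsilon_c$.

**Correctness.** An error requires $\mathcal G^c$, an error in Step 3, or an error in the fallback. The total probability is at most $4\delta_c+\delta/2\le\delta$.

**Samples.** On $\mathcal G$, Steps 1 and 2 use $\widetilde O(SAH/\epsilon_c^3)=\widetilde O(SAH\epsilon^{-9/5})$ samples. For Step 3, $\tau=6\epsilon_c\le\eta$, and the last term of (10) is also $\widetilde O(SAH\epsilon^{-9/5})$. Absorb the powers of $\log(1/\epsilon)$ into $\epsilon^{-1/10}$. Young's inequality then gives
$$\widetilde O(SAH\epsilon^{-9/5})\le SAH/\epsilon^2+C_\eta SAH\log^C(SAH/\delta).$$
The fallback increases the count by a factor of at most $1+\eta$. This proves the probability bound and bounds $\mathbb E[N;\mathcal G]$.

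The fallback is independent of $\mathcal G$, and its expected length is $\widetilde O(SAH/\epsilon^3)$. Since $N$ is at most $C_\eta$ times that length, $\mathbb E[N;\mathcal G^c]\le4\delta_c\,\widetilde O(SAH/\epsilon^3)=\widetilde O(SAH)$. Hence $\mathbb EN\le\bar N$, and the algorithm stops almost surely.

**Space.** At time $t$, PLAN needs $V$ and $g$ only at the $O(\log(t+2))$ distinct times $t_j$. All other quantities are running sums, minima, maxima or records, and occupy $O(SA)$ scalars. □

## 5 A MATCHING LOWER BOUND

In this section $H\ge2$ is a given number. Consider the weakly communicating MDPs that have an optimal bias of span at most $H$. Let $N^\star$ be the infimum, over learners that are $(\epsilon,\delta)$-PAC on this class, of the worst-case value of $\mathbb EN$.

**Theorem 5.1.** *Let $S$ be even, $A\ge5$, $\epsilon<1/4$ and $H_0=H-\epsilon\log_2S>0$. Then*
$$N^\star\ge(1-2\epsilon)^2\,\frac{(2H_0+1)S(A-2)}{4\epsilon^2}\Big[\frac{A-4}{A-2}\log\frac1\delta-\log2\Big].$$

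*Proof.* Take $\epsilon'\in(\epsilon,1/4)$ with $H'=H-\epsilon'\log_2S>0$, and put $p=1/(2H'+2)$. The states are $(i,z)\in\mathbb Z_{S/2}\times\{0,1\}$.

In the base instance $M_0$, two *travel* actions send $i$ to $2i$ and $2i+1$, keep $z$, and pay $1/2$. Any two indices are then at directed distance at most $\log_2S$. Each of the other $A-2$ actions keeps $i$, flips $z$ with probability $p$, and pays the new value of $z$. With $h=H'z$, every action satisfies $r+Ph=h+1/2$. So every policy has gain $1/2$.

For a non-travel action $a$, the instance $M_{i,a}$ changes the flip probability of $a$ to $p(1-2\epsilon')$ at $(i,1)$ and to $p(1+2\epsilon')$ at $(i,0)$. Each change raises $r+Ph$ by $\epsilon'$. Hence the Bellman equation of $M_{i,a}$ is solved by
$$\rho^\star=\tfrac12+\epsilon',\qquad h^\star(j,z)=H'z-\epsilon'\operatorname{dist}(j,i).$$
All these instances are communicating and have bias span at most $H$.

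Let $E_{i,a}$ be the event that the output uses $a$ at neither $(i,0)$ nor $(i,1)$. Such a policy has gain $1/2$ in $M_{i,a}$, so $\mathbb P_{i,a}(E_{i,a})\le\delta$. A deterministic policy uses at most two actions at index $i$. So the average of $\mathbb P_0(E_{i,a})$ over $(i,a)$ is at least $(A-4)/(A-2)$.

For $p'=p(1\pm2\epsilon')$, the Bernoulli divergence satisfies
$$\mathrm{kl}(p,p')=\int_p^{p'}\frac{x-p}{x(1-x)}\,dx\le\frac{(2\epsilon'p)^2}{2p(1-p)(1-2\epsilon')^2}=\frac{2\epsilon'^2}{(2H'+1)(1-2\epsilon')^2}=:\Delta.$$
We use the change-of-measure inequality of Kaufmann et al. (2016, Lemma 1): the sum over arms of expected calls times divergence is at least the Bernoulli divergence between the probabilities of any event determined at stopping. If $N_{i,a}$ counts calls to the two changed pairs, it gives
$$\Delta\,\mathbb E_0N_{i,a}\ge\mathrm{kl}\big(\mathbb P_0(E_{i,a}),\mathbb P_{i,a}(E_{i,a})\big)\ge\mathbb P_0(E_{i,a})\log\frac1\delta-\log2.$$
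Sum over the $S(A-2)/2$ alternatives, whose changed pairs are disjoint, and let $\epsilon'\downarrow\epsilon$. □

**Corollary 5.2.** *Let $\delta\to0$ and $A\to\infty$, with $S$ even, $A\ge\log^2S$, $H\ge2$ and $\epsilon\le\log^{-C}(SAH/\delta)$. The parameters $S$ and $H$ may be fixed or growing. Then*
$$N^\star=(1+o(1))\frac{(2H+1)SA}{4\epsilon^2}\log\frac1\delta,$$
*and Algorithm 1 attains this value when $\delta_0=\eta$ tends to zero slowly enough.*

*Proof.* For fixed $\delta_0=\eta$, we have $\mathcal R\le C_\eta(A+\sqrt A\log(1/\delta))=o(A\log(1/\delta))$. The condition on $\epsilon$ makes the last term of $\bar N$ negligible and gives $\epsilon\log_2S\to0$. Apply Theorems 4.1 and 5.1, and then let $\eta\to0$. □

## 6 DISCUSSION

With many actions and high confidence, a model-free learner that does not know the span needs the same expected number of samples, to first order, as the best unrestricted learner. Three limitations remain.

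- The constant $C_\eta$ and the logarithmic power in the burn-in are large. At constant $\epsilon$, the model-based bound of Zurek & Chen (2026a) is smaller by logarithmic factors.
- We do not determine the constant for bounded $A$, or for classes with span bound below $2$.
- The sharp constant concerns expected cost. If the budget must hold with probability $1-\delta$, we lose a constant factor, and we do not know whether this is necessary.

## A PROOF OF LEMMA 3.1

**Deterministic bounds.** Each dyadic scale uses at most $Tn_0$ samples per pair, so the total is at most $SATJn_0=\widetilde O(SAGv^2/\beta^3)$.

All increments lie in $[0,v]$. Hence $0\le E_{t,j}\le\min\{2^jv,V_{t+1}\}$ and $\theta_jE_{t,j}\le\kappa$. This gives $0\le\bar V\le V_T\le W\le2V_T$.

An inactive state reaches $80G$ by time $\lceil1/\alpha\rceil\le T$, and $\gamma^{\lceil1/\alpha\rceil}\ge e^{-(1+\alpha)/2}\ge1/2$. The claims outside $U$ follow.

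**Estimation error.** Fix an active pair. Write $P=P_{s,a}$ and $Q(f)=P(f-f(s))^2$, and suppress $(s,a)$ in $q,p,g_t$. Apply Lemma 2.2 to each batch, conditionally on the past. With probability at least $1-\zeta$, all increment estimates at all pairs lie in
$$[PD,\ PD+2\theta_jQ(D)+2\beta'].$$
Work on this event. The number $g_t$ is the sum of at most $J$ such estimates, one for each nonzero binary digit $j$ of $t$. The corresponding increment is $V_{t_j}-V_{t_{j+1}}=E_{t,j+1}-E_{t,j}$. Since $Q(f-f')\le2Q(f)+2Q(f')$ and $\theta_j=2\theta_{j+1}$,
$$0\le d_t:=g_t-PV_t\le\beta/4+12\Sigma_t,\qquad \Sigma_t:=\sum_{j=0}^J\theta_jQ(E_{t,j}). \tag{11}$$

**An invariant.** For all $t\le T$,
$$q+PV_t-V_t(s)\le2v. \tag{12}$$
This holds at $t=0$. If $V(s)$ rises by $v$ in step $t$, the left side cannot increase. Otherwise $V_{t+1}(s)\ge x_t(s)\ge q+PV_t-v$ by (1) and (11), while $PV_{t+1}\le PV_t+v$.

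**Part (i).** If $V_{t+1}(s)=V_t(s)$ and $t\ge1$, then $E_{t,j}(s)\le E_{t-1,j}(s)$ for all $j$, so $\Psi_t(s)\le\Psi_{t-1}(s)$. If $V_1(s)=0$, then $\Psi_0(s)=0$. Therefore $V(s)$ rises at $t=t(s)$, and so $V_{t+1}(s)\le x_t(s)$. It follows that
$$PV_{t+1}-V_{t+1}(s)\ge-p-d_t.$$
Combining this with (12) at time $t_j$ and $p\le q$ gives $PE_{t,j}-E_{t,j}(s)\ge-d_t-2v$.

Now use $Pf^2-f(s)^2=Q(f)+2f(s)(Pf-f(s))$, together with $48\sum_j\theta_jE_{t,j}(s)\le\beta/(4v)\le1$. We obtain
$$P\Psi_t-\Psi_t(s)\ge-p-d_t+24\Sigma_t-\frac\beta{4v}(d_t+2v)\ge-p-\beta,$$
where the last step uses (11). Since $\Psi_t(s)=W(s)$ and $\Psi_t\le W$, part (i) follows.

**Part (ii).** For $t<T$,
$$\check q+PV_t-V_t(s)\le2\big(V_{t+1}(s)-V_t(s)\big)+(\check q+g_t-x_t(s))_+.$$
If the increment equals $v$, this follows from (12). Otherwise it follows from $V_{t+1}(s)\ge x_t(s)$ and $PV_t\le g_t$.

Sum these inequalities with weights $\omega_t$, and add (12) at time $T$ with weight $\gamma^T\le\beta/(2v)$. Finally, $2\omega_t=\alpha\gamma^{t+1}$ and $\bar V=\sum_{t<T}\gamma^{t+1}(V_{t+1}-V_t)$. This gives (ii). □

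## B THE SHARP VARIANCE INEQUALITY

Write $\mathbb E[X;E]$ for $\mathbb E[X\mathbf 1_E]$.

**Proposition B.1.** *Let $(s,R,s')$ be random, with $R\in[0,1]$ and with $s,s'$ having the same law $\mu$ on a finite set. Let $H\ge2$ and $\operatorname{sp}(h)\le H$. Suppose $Z=R-\rho+h(s')-h(s)$ satisfies $\mathbb E[Z\mid s]=0$. Then*
$$F:=\sum_i\mu(i)\,\mathbb E[Z^2;s=i]\le\frac{2H+1}8.$$

*Proof.* Stationarity gives $\rho=\mathbb ER$. Put $\bar\rho=1-\rho$, so that $(R-\rho)_+\le\bar\rho R$. Let $X=R-\rho+h(s')$. Since $\mathbb E[X\mid s]=h(s)$,
$$T:=\mathbb EZ^2=\mathbb EX^2-\mathbb Eh(s')^2=\operatorname{Var}R+2\,\mathbb E[(R-\rho)h(s')].$$
Shifting $h$ into $[0,H]$ shows that $T\le(2H+1)\rho\bar\rho\le(2H+1)/4$.

**Reduction to one heavy state.** If no state has mass above $1/2$, then $F\le T/2$ and we are done. Otherwise let $\mu(i)>1/2$ and $a=\mathbb E[Z^2;s=i]$. Then
$$F\le\mu(i)a+(1-\mu(i))(T-a)=T/2+(\mu(i)-\tfrac12)(2a-T).$$
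So we may assume $2a>T$. Shift $h$ so that $h(i)=0$. Splitting by the sign of $h(s')$ gives
$$\mathbb E[(R-\rho)h(s')]\le H\max\{\rho\,\mu(h<0),\ \bar\rho\,\mu(h>0)\}.$$
The substitution $(R,\rho,h)\mapsto(1-R,\bar\rho,-h)$ preserves $Z^2$ and exchanges the two terms. We may therefore assume the first is larger. Put $z=\mu(h<0)$ and $x=1-z\ge\mu(i)$. Then
$$F\le(2x-1)a+zT,\qquad T\le\rho\bar\rho+2H\rho\min\{\bar\rho,z\}. \tag{13}$$

**Crossings of level zero.** This step is a discrete form of Tanaka's formula. Let $D=\mathbb E[X_-;h(s)\ge0]$. Given $s=i$, the variable $Z=X$ is centered and lies in an interval of length at most $H+1$ containing zero. Its positive and negative parts have equal means, so $a\le(H+1)D$. By stationarity,
$$D=\mathbb E[X_+;h(s)\ge0]-\mathbb Eh(s')_+\le\mathbb E[X_+-h(s')_+;h(s)\ge0].$$
Also $X_+-h(s')_+\le\bar\rho R\,\mathbf 1\{X>0\}$. This gives $D\le\rho\bar\rho$. Since $X_-\le H+\rho$, it also gives
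$$D\le\bar\rho\,\mathbb P(h(s)\ge0,X>0)\le\bar\rho\Big(x-\frac D{H+\rho}\Big).$$
Rearranging, we obtain two bounds:
$$a\le x\bar\rho(H+\rho),\qquad a\le(H+1)\rho\bar\rho. \tag{14}$$

**Optimization.** We insert (14) into (13) in four cases.

*Case 1: $\rho\ge x$.* The first bound gives $a\le\rho\bar\rho(H+\rho)$. Hence
$$F\le\rho\bar\rho\,[H+(2x-1)\rho+1-x]\le\rho\bar\rho\,(H+1-2\rho\bar\rho)\le\frac{2H+1}8.$$
Here the bracket increases in $x\le\rho$, and the next expression increases in $\rho\bar\rho\le1/4$.

*Case 2: $\rho<x\le2/3$.* The first bound gives
$$F\le H[(2x-1)x\bar\rho+2z^2\rho]+\rho\bar\rho(1-2xz).$$
The bracket is nondecreasing in $\rho$, because $(2x-1)x\le2/9\le2z^2$. At $\rho=x$ it equals $xz$. So $F\le\frac14+(H-\frac12)xz\le(2H+1)/8$.

*Case 3: $\rho<x$ and $1/7\le z\le1/3$.* The second bound gives
$$F\le x\rho\bar\rho+H[(1-2z)\rho\bar\rho+2z^2\rho].$$
The bracket is at most $\frac{1-2z}4+2z^2(1-z)=\frac14-\frac z2(1-2z)^2\le\frac14$. So it suffices to bound the right side by $5/8$ at $H=2$, where it equals $(3-5z)\rho\bar\rho+4z^2\rho$. This is convex in $z$. Its maximum over $\rho$ is $841/1372$ at $z=1/7$ and $16/27$ at $z=1/3$. Both are below $5/8$.

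*Case 4: $z\le1/7$.* Now $2xz\le1/4$. Since $a\le T$,
$$F\le xT\le\rho\bar\rho+\frac{H\rho}4\le\frac9{16}+\frac{H-2}4<\frac{2H+1}8.\qquad\square$$

**Proof of Lemma 4.2.** The first claim uses the telescoping argument of Anonymous (2026, Appendix C). Put $f=\max h-h\in[0,b-1]$. Since $Z^2\le2+2(f(s')-f(s))^2$ and $P_\star h-h\le1$,
$$m_\star\le2+2(P_\star f^2-f^2)+4(b-1).$$
The vector $P_\star f^2-f^2$ has mean zero under $\mu$. Under $\nu_s$, its mean is $\alpha(\nu_sf^2-f(s)^2)\le\alpha b^2\le b$. So $\nu m_\star\le6b$ in both cases.

For (5), draw $s\sim\mu$ and then $(R,s')$ under $\pi^\star$. Recall that $c_\star\le0$ and $\mu|c_\star|=u^\star\le\tau$.

Suppose $\Lambda\le9/10$. Multiply the law of $(s,R,s')$ by $(1-\Lambda)/(1-\rho^\star)$. Then add mass $\mu(i)|c_\star(i)|/(1-\rho^\star)$ at $(i,1,i)$ for each state $i$. The result is a probability law with equal marginals and $\mathbb E[Z\mid s]=0$. Proposition B.1, with $\rho=\Lambda$ and span bound $b-1$, gives
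$$\sum_s\mu(s)^2m_\star(s)\le\Big(\frac{1-\rho^\star}{1-\Lambda}\Big)^2\frac{2b-1}8\le(1+10\tau)^2\frac{2b-1}8.$$

Suppose instead that $\Lambda>9/10$. Shift $h$ into $[0,b-1]$. Using $\mathbb E|R-\Lambda|\le2(1-\Lambda)+\tau$, we get
$$\mu m_\star=\mathbb E(R-\Lambda)^2+2\,\mathbb E[(R-\Lambda)h(s')]-2\mu(c_\star h)\le2b(1-\Lambda+\tau)\le(1+10\tau)\frac b5.$$
This implies (5), because $\mu(s)^2\le\mu(s)$ and $b/5\le(2b-1)/8$. □

## C PROOF OF LEMMA 4.3

For the analysis, draw the batches of all tiers at all pairs in advance. By Lemma 2.2,
$$\mathbb P\big(q_j>u+c^{(2)}+\beta x\big)\le e^{-k_jx}\qquad(x\ge0). \tag{15}$$

**The events.** With probability at least $1-\zeta$, all pairs satisfy $q_0\le u+c^{(2)}+\beta L$. This implies $q_0\le v$. Let $\mathcal E$ be the intersection of this event with the event of Lemma 3.1.

Fix a state and a tier $j$, and put $X_a=k_j(q_j-u-c^{(2)}-\beta)_+/\beta$. By (15), $\mathbb P(X_a>x)\le e^{-k_j-x}$. Hence $\mathbb Ee^{X_a/2}\le1+e^{-2^j}$. By independence, $\sum_aX_a\le2(Ae^{-2^j}+\ell)$ except with probability $e^{-\ell}$.

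There are $S(K+1)\le SA$ choices of state and tier. So, with probability at least $1-e^{-k}$,
$$\sum_a\big(q_j(s,a)-u-c^{(2)}(s,a)-\beta\big)_+\le B_j\quad\text{for all }s,j. \tag{16}$$
Call this event $\mathcal F$.

**Part (a).** If the recorded score is the right side of (1), the chosen action has $p=q_0-v$. It is good on $\mathcal E$.

Otherwise $\phi_s(a)=(\hat q-p)_+/(2B_j)$ on some tier $j$, so $p<\hat q\le q_0$ on its support. An action in that tier that is not good has $\hat q-p\le q_j-u-c^{(2)}-\beta$. By (16), such actions have total mass at most $1/2$.

In both cases $p\le q_0$ on the support, so Lemma 3.1(i) applies.

**Part (b).** By (1), a single charge is at most $\omega_tv\le\alpha v/2$. Since $v\le2L$, $K\le2L$ and $G\ge2L^2$, we have $K\alpha v/2\le\beta$. So the charges to one action in tiers below $K$ total at most $\sum_j\beta/(j+1)^2+\beta\le3\beta$.

In tier $K$, its charges total at most $2B_K\le4\beta$, because $k_K\ge A+\ell$. Now apply Lemma 3.1(ii) with $\check q=\min_{j\le K}q_j(s,\pi^\star(s))$. This gives (b), with
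$$\mathsf e(s)=\Big(u+c_\star(s)-\min_{j\le K}q_j(s,\pi^\star(s))\Big)_+.$$

**Part (c).** We use two standard inequalities (Boucheron et al., 2013, Theorems 2.10 and 5.6).

- A mean of $n$ i.i.d. centered variables, bounded in absolute value by $3b$ and with variance at most $\varsigma^2$, exceeds $\varsigma\sqrt{2x/n}+bx/n$ with probability at most $e^{-x}$.
- An $l$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $l\sqrt{2x}$ with probability at most $e^{-x}$.

Put $n=kn_\beta$ and $\varsigma_s^2=(1+3\beta)^2m_\star(s)$, which bounds the variance of $Y^{(3)}$. We have $\mathsf e(s)\le3\theta m_\star(s)+M_s$, where
$$M_s=\max_j\big(u+c^{(3)}-q_j\big)_+(s,\pi^\star(s)).$$
Tier $j$ has at least $2^jn$ samples. So, for $x\ge\log2$,
$$\mathbb P\big(M_s>\varsigma_s\sqrt{2x/n}+bx/n\big)\le\sum_je^{-2^jx}\le2e^{-x}.$$
The $M_s$ are independent. We may therefore couple them with independent standard Gaussian vectors $\chi_s\in\mathbb R^2$, for which $|\chi_s|^2/2$ is a unit exponential, so that
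$$M_s\le\frac{\varsigma_s(|\chi_s|+\sqrt{2\log2})}{\sqrt n}+\frac bn\Big(\frac{|\chi_s|^2}2+\log2\Big).$$
By Gaussian concentration, except with probability $e^{-\xi}$,
$$\sum_s\nu(s)\varsigma_s|\chi_s|\le\sqrt2\sum_s\nu(s)\varsigma_s+\sqrt{2\xi\sum_s\nu(s)^2\varsigma_s^2}.$$
By convexity, $\mathbb E\exp(\sum_s\nu(s)|\chi_s|^2/4)\le2$. Hence $\sum_s\nu(s)|\chi_s|^2/2\le2\xi+2\log2$ except with probability $e^{-\xi}$.

Finally, $\sum_s\nu(s)\varsigma_s\le1.03\sqrt{6b}$, $b/n\le\beta^2$ and $3\theta\,\nu m_\star\le18\beta$. The terms not involving $\xi$ thus sum to at most $26\beta$, which proves the displayed bound. For $\xi=k$, that bound is at most $(26+1.03\sqrt{12}+0.02)\beta\le31\beta$.

**Part (d).** At one state, tier $0$ costs at most $n_\beta(Ak+\ell+A)$. Since $x_t\ge x^j$, the charges in tier $j$ total at most $2B_j$ over all actions and times. So at most $2B_j(j+1)^2/\beta$ actions leave tier $j$. Each of them draws at most $3k_jn_\beta$ samples. Promotions therefore cost at most
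$$12n_\beta\sum_{j<K}(j+1)^2\big(Ae^{-2^j}+\ell\big)\le Cn_\beta\big(A+\ell\log^3(2A)\big).$$
Substituting $\ell=k+\log S+\log A$ and using $\log^4(2A)\le CA$ gives (d). □
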